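# Contraction Gauges and the Sample Complexity of Flat Minima in Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether flat minima generalize in overparameterized tensor networks. A tree network with $N$ open legs of dimension $d$ is fitted to $m$ Gaussian measurements of a low-rank tensor. Among all exact fits, we select one with the least Hessian trace. For two-factor matrix models, this rule is known to recover a target of fixed rank from $O(d)$ measurements.

We determine its sample complexity, up to constant factors, for a class of trees that contains the Tucker, hierarchical Tucker, and tensor-train formats. Exact recovery occurs at $m\asymp d^{N-g}$, where $g$ is an explicit rational number computed from the tree. The threshold is $d^{N-1}$ for Tucker, $d^{N-2}$ for balanced binary trees with $N\ge32$, and $d^{N-4}$ for trains with $N\ge14$. Smaller networks can have fractional exponents.

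The proofs optimize over the product-preserving gauge on each bond and identify two causes of failure. The minimum-norm interpolant can be flatter than the target. A gauge can also drive the entire Hessian of a wrong interpolant to zero. By contrast, the flattest canonical polyadic factorization is consistent once $m\gg d$.

**Table 1: Core notation.**

| Symbol | Description |
|---|---|
| $N,\ d,\ D=d^N,\ m$ | Number of legs, leg dimension, ambient dimension, sample size |
| $\mathcal V,\ \mathcal E,\ p_v$ | Nodes, edges, number of open legs at node $v$ |
| $B,\ \bar B,\ n(B)$ | Branch, opposite branch, number of legs in $B$ |
| $j_e,\ j_{\max}$ | Number of legs on the smaller side of edge $e$; its maximum |
| $X_\star,\ X(W),\ X^B$ | Target, network output, unfolding with rows indexed by $B$ |
| $F_B,\ G_B$ | Branch matrix and its Gram matrix |
| $S=\sum_vS_v,\ J=\prod_vS_v$ | Hessian trace; product of its nodewise terms |
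| $g_{\rm null},\ g_{\rm mem},\ g$ | The two failure exponents and their minimum |

## 1 Introduction

Given measurements $y_i=\langle A_i,X_\star\rangle$ of a low-rank tensor, we seek a network that fits them and predicts new ones. A wide network has many exact fits. The *flatness principle* prefers those at which the training loss has the smallest Hessian trace.

Ding, Drusvyatskiy, Fazel, and Harchaoui (2024) ask whether this principle yields generalization across a broad family of overparameterized problems, and how depth affects the answer. They answer positively for several matrix problems. To our knowledge, the question has remained open for tensor networks. We settle it for trees under Gaussian measurements.

Our starting point is the contraction-gauge method that Sao et al. (2026a) developed for quantized matrix products. Noise in one factor is weighted by the energy of the opposite factor. The equivalence
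$$FF'^\top=(FT)(T^{-1}F'^\top),\qquad T\in\mathrm{GL}(K),\tag{1}$$
changes those energies while preserving the product. The Hessian trace is the leading coefficient of the same kind of noise-induced error. We therefore apply (1) on every bond and compare tensors by the least error that their gauges allow.

> **Decision statistics.** Two numbers determine the outcome.
>
> | Statistic | What it measures | Consequence |
> |---|---|---|
> | $g_{\rm null}$ | Size of the smallest branch with at least three nodes | For $m\ll d^{N-g_{\rm null}}$, wrong interpolants can be arbitrarily flat |
> | $g_{\rm mem}$ | Balance between small and large cuts | For $m\ll d^{N-g_{\rm mem}}$, the minimum-norm interpolant is flatter than the target |

**Null gauges.** A branch with at least three nodes admits a gauge that shrinks one gradient block while the others stay bounded. This requires certain linear conditions on the tensor. Below the first threshold, those conditions are compatible with any labels (Theorem 4.1).

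**Memorization.** The minimum-norm interpolant is cheap across unbalanced cuts and expensive across balanced ones. Scalar gauges make these costs multiply, which produces the fractional exponents (Theorem 5.1).

**Exact recovery.** Above both thresholds, every wrong interpolant is strictly sharper than the best representation of the target (Theorem 6.1). This holds even when the empirical Hessian trace does not concentrate uniformly around its mean.

**Scope.** We fix the order and the target rank, and we use noiseless dense Gaussian measurements. The results concern the selection rule itself. They make no claim about which interpolant a training algorithm reaches.

## 2 Related Work

**Flatness in matrix models.** The flatness principle goes back to Hochreiter and Schmidhuber (1997). Label-noise SGD locally decreases the Hessian trace along the set of interpolants (Li et al., 2022). Ding et al. (2024) reduce the two-factor problem to a weighted nuclear norm and prove exact recovery in matrix sensing. Gatmiry et al. (2023) prove approximate recovery for deep matrix products. These two papers are closest to ours. We borrow the weighted nuclear norm from the first and the AM–GM argument across cuts from the second. Both sensing analyses use uniform concentration of the Hessian trace, which can fail at our thresholds.

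**Limits of flatness.** Dinh et al. (2017) use rescaling to make a good minimum arbitrarily sharp. Wen et al. (2023) construct flattest two-layer ReLU networks that do not generalize, and they show that the architecture matters. We obtain arbitrarily flat wrong interpolants and locate the sample size at which flatness begins to succeed.

**Tensor recovery.** Tensor formats serve as models of convolutional networks and of their implicit bias (Cohen et al., 2016; Razin et al., 2022). At fixed order and rank, $O(d)$ Gaussian measurements identify the target (Rauhut et al., 2017). Mu et al. (2014) show that the sum of single-leg nuclear norms needs order $d^{N-1}$ measurements, whereas order $d^{\lceil N/2\rceil}$ suffices for one balanced unfolding. Flatness behaves like a *product* of data-weighted nuclear norms, and one balanced cut does not suffice.

**Gauges.** Sao et al. (2026a) optimize product error over restricted gauge families. Sao et al. (2026b) give a nuclear-norm lower bound for that error. The null-gauge construction follows the Hilbert–Mumford idea of degeneration along a one-parameter subgroup, which also underlies canonical forms of tensor networks (Acuaviva et al., 2023). Here we apply it to the sample gradients.

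## 3 The Sharpness Model

### 3.1 Notation and measurement model

An *architecture* is a tree $(\mathcal V,\mathcal E)$ in which node $v$ carries $p_v\in\{0,1\}$ open legs of dimension $d$. Nodes without a leg have degree at least three, and there are $N\ge3$ legs in total. The standard examples are:

- **Tucker:** a star with legs at the leaves.
- **Tensor train:** a path with a leg at every node.
- **Hierarchical Tucker:** a binary tree with legs at the leaves, with the root matrix absorbed into a child.

A network $W$ assigns a core $W_v$ to each node and a bond of width $K_e$ to each edge. Contracting all bonds gives $X(W)\in(\mathbb R^d)^{\otimes N}$.

Deleting an edge $e$ leaves two *branches*, $B$ and $\bar B$. The *head* $h(B)$ is the endpoint of $e$ in $B$. Set $j_e=\min\{n(B),n(\bar B)\}$, and write $\|X\|_e$ for the nuclear norm of the unfolding $X^B$. We assume $K_e\ge d^{j_e}$, so every tensor is representable.

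The target is fixed, has $\|X_\star\|_F=1$, and has rank at most $r$ across each edge. The tensors $A_1,\dots,A_m$ have independent standard Gaussian entries. Write $\hat{\mathbb E}$ for the average over $i$, and set
$$L(W)=\tfrac12\hat{\mathbb E}\big(\langle A_i,X(W)\rangle-y_i\big)^2,\qquad \hat C=\hat{\mathbb E}\,\mathrm{vec}(A_i)\mathrm{vec}(A_i)^\top .$$
An *interpolant* is a network with $L(W)=0$. Its test error is $\|X(W)-X_\star\|_F^2$.

The positive constants $c,C$ depend only on $N$ and $r$. The phrase *with high probability* means with probability at least $1-e^{-cd}$, assuming $d\ge C$ and $m\ge d$.

### 3.2 The branch identity

The output is affine in each weight separately. The *sharpness* is therefore
$$S(W)=\operatorname{tr}\nabla^2L(W)=\sum_vS_v,\qquad S_v=\hat{\mathbb E}\,\|\nabla_{W_v}\langle A_i,X(W)\rangle\|_F^2 .$$
Adding independent zero-mean errors of variance $\nu$ to the weights of an interpolant gives expected loss $\nu S/2+O(\nu^2)$. We call an interpolant *flattest* if it minimizes $S$ among all interpolants.

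Contracting the cores of $B$ gives a matrix $F_B$ with $X^B=F_BF_{\bar B}^\top$. Let $G_B=F_BF_B^\top$. The branches *facing* $v$ are the components left after deleting $v$. Let $I_v$ be the identity on the leg of $v$, or $1$ if $v$ has no leg. The gradient at $v$ is $(I_v\otimes\bigotimes_BF_B)^\top A_i$, with $B$ ranging over the branches facing $v$. Hence
$$S_v=\Big\langle\hat C,\ I_v\otimes\bigotimes_{B\text{ facing }v}G_B\Big\rangle .\tag{2}$$
This is opposite-factor weighting on a tree.

A *cut system* for $X$ chooses one factorization $X^B=F_BF_{\bar B}^\top$ at each edge, with no compatibility required between edges. Equation (2) defines $S_v$ and $J=\prod_vS_v$ for any such choice.

**Proposition 3.1 (Gauge reduction).** *For every cut system of $X\ne0$, some network computes $X$ with Gram matrices $G'_B\preceq G_B$, where the range of $G'_B$ is the column space of $X^B$. For any network, the infimum of $S$ over scalar gauges is $|\mathcal V|J^{1/|\mathcal V|}$, and it is attained if $J>0$.*

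We may thus minimize $J$ and choose each cut separately. Let $S_\star$ and $J_\star$ be the infima of $S$ and $J$ over networks that compute $X_\star$.

**Proposition 3.2 (Target benchmark).** *With high probability, $cD\le J_\star\le CD$, and both infima are attained.*

### 3.3 The threshold

Define
$$g_{\rm null}=\min\{n(B)+p_{h(B)}:\ B\text{ has at least three nodes}\},\qquad \varphi(\gamma)=\sum_{e\in\mathcal E}\max\{-j_e,\ j_e-\gamma\},$$
with $\min\emptyset=\infty$. The function $\varphi$ is strictly decreasing on $[0,2j_{\max}]$, and $\varphi(1)\ge0\ge\varphi(j_{\max})$. Let $g_{\rm mem}\in[1,j_{\max}]$ be its zero, and set
$$g=\min\{g_{\rm null},g_{\rm mem}\}.$$

**Theorem 3.3 (Sample complexity of flat minima).** *For every architecture, each statement holds with high probability.*

1. *If $m\ge Cd^{N-g}$, flattest interpolants exist, and all of them compute $X_\star$.*
2. *If $m\le cd^{N-g}$, some interpolant has $S(W)\le S_\star/2$ and $\|X(W)-X_\star\|_F\ge1/2$. In particular, no representation of $X_\star$ is flattest.*

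Substitution gives the following values.

| Architecture | $g$ | Cause of failure |
|---|---|---|
| Tucker | $1$ | Memorization |
| Balanced binary tree, $N=2^k\ge32$ | $2$ | Null gauge |
| Train, $3\le N\le7$ | $\lfloor N^2/4\rfloor/(N-1)$ | Memorization |
| Train, $7\le N\le13$ | $(\lfloor N^2/4\rfloor-4)/(N-3)$ | Memorization |
| Train, $N\ge14$ | $4$ | Null gauge |

Every architecture has $g\le j_{\max}\le N/2$. None attains the $O(d)$ sample size that suffices to identify the target.

## 4 Null Gauges

Scalar gauges preserve $J$, but matrix gauges can send it to zero. A small example shows the mechanism.

> **Three-leaf example.** Take a Tucker network with $d=3$ and one measurement. Let
> $$A=e_{211}+e_{122}+e_{223},\qquad X=e_{211}+e_{122}-e_{223},$$
> so that $\langle A,X\rangle=1$. Give the first two leaves the matrix $\operatorname{diag}(1,t,t)$, give the third the identity, and choose the core so that the output is $X$.
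>
> At the first two leaves, $A^BX^{B\top}=\operatorname{diag}(1,0,0)$, so the inverse gauge amplifies nothing. The three leaf terms equal $1,1,3$, and the core term equals $2t^2+t^4$. Scalar gauges then give $S=4(6t^2+3t^4)^{1/4}$, which tends to zero with $t$.

The same cancellation can be imposed on many samples at once.

**Theorem 4.1 (Arbitrarily flat interpolants).** *Let $d\ge2$ and $m\le cd^{N-g_{\rm null}}$. For almost every $(A_1,\dots,A_m)$ and every label vector $y$, there is an affine space of tensors that fit $y$ and has codimension at most $Cmd^{g_{\rm null}}\le D/2$. Every tensor in this space is computed by networks of arbitrarily small sharpness.*

For trains and binary trees, the constants are absolute. The Hessian of an interpolant is positive semidefinite, so all of its eigenvalues tend to zero. The affine space is unbounded, so the test error can be arbitrarily large.

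## 5 Memorization

Let $X_\circ$ be the tensor of least Frobenius norm that fits the data.

**Theorem 5.1 (Cost of memorization).** *If $m\le D/4$, then with high probability $\|X_\circ\|_F^2\le Cm/D$, and some network computing $X_\circ$ satisfies*
$$J\le CD\prod_{e\in\mathcal E}\big(d^{-j_e}+m\,d^{\,j_e-N}\big).\tag{3}$$

At $m=d^{N-\gamma}$, the right side has order $Dd^{\varphi(\gamma)}$. It falls below the target benchmark when $\gamma>g_{\rm mem}$, although $X_\circ$ predicts almost zero on new measurements.

## 6 Exact Recovery

We next show that these two mechanisms are the only obstructions. Once null gauges are excluded, a wrong interpolant must either lose to the target or pay the cost in (3).

**Theorem 6.1 (Interpolant dichotomy).** *Let $1\le\gamma\le\min\{g_{\rm null},j_{\max}\}$ and $m=\theta d^{N-\gamma}$ with $\theta\ge C$. With high probability, every interpolant with $X(W)\ne X_\star$ satisfies*
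$$J(W)>J_\star\qquad\text{or}\qquad J(W)\ge c\,\theta\,Dd^{\varphi(\gamma)}.$$

Concentration can fail only on branches with one or two nodes, and we bound these separately. Far from the target, we multiply lower bounds over the cuts. Near the target, we replace one cut at a time by a factorization of $X_\star$. The gain at one large cut outweighs the losses at all the others.

Taking $\gamma=g$ gives the recovery half of Theorem 3.3. The same estimates describe flat interpolants below the memorization threshold.

**Corollary 6.2 (Flat interpolants near zero).** *Each statement holds with high probability.*

1. *If $Cd^{N-\min\{g_{\rm null},j_{\max}\}}\le m\le d^{N-g_{\rm mem}}$, some network for $X_\circ$ has sharpness within a factor $C$ of the infimum over all interpolants.*
2. *If $g<2$ and $Cd^{N-2}\le m\le d^{N-g}$, every interpolant within a factor two of that infimum has $\|X(W)\|_F^2\le Cm/d^{N-g}$.*

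## 7 Discussion

### 7.1 Comparison with the canonical polyadic format

The canonical polyadic (CP) model $X=\sum_{k\le K}u_{k1}\otimes\cdots\otimes u_{kN}$ has no matrix gauge on its summation index. Flatness behaves differently there.

**Proposition 7.1 (CP consistency).** *Let $X_\star$ be a sum of $r$ rank-one tensors whose norms sum to $\tau$, and let $K\ge2r$. With high probability, every flattest CP interpolant satisfies $\|X-X_\star\|_F\le C\tau\sqrt{d/m}$.*

For a rank-one target, the flattest CP model is consistent once $m\gg d$, at any width $K\ge2$. A long train has arbitrarily flat wrong fits until $m\asymp d^{N-4}$. At sufficient width both models represent all tensors, so the gap comes entirely from the parameterization.

### 7.2 Strength of the failure statements

Theorem 3.3 gives the threshold for exact recovery in every architecture. The statements about test error vary in strength. If $g=g_{\rm null}$, wrong interpolants approach the infimum of the sharpness. If $g<2$, all flattest interpolants fail in a polynomial window below the threshold. In the remaining cases, we prove large test error only for an interpolant that is flattest up to a constant factor.

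## 8 Extensions

**Open problems.** We have not optimized the dependence on $N$ and $r$. Networks with cycles require a replacement for Proposition 3.1. Rank-one measurements and sampled entries are also open, because they are not generic in the sense of Theorem 4.1. A further question is whether noisy training follows the null gauges.

## 9 Conclusion

Optimizing the contraction gauges turns the Hessian trace of a tree network into a product of nodewise terms whose cuts can be chosen separately. Two explicit statistics then determine when its minimizers recover a low-rank target. The threshold $d^{N-g}$ is at least the square root of the ambient dimension. For the standard formats, it is within a factor $O(d^4)$ of that dimension.

## References

- Acuaviva, Makam, Nieuwboer, Pérez-García, Sittner, Walter, and Witteveen (2023). The minimal canonical form of a tensor network. *FOCS*.
- Cohen, Sharir, and Shashua (2016). On the expressive power of deep learning: a tensor analysis. *COLT*.
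- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- Ding, Drusvyatskiy, Fazel, and Harchaoui (2024). Flat minima generalize for low-rank matrix recovery. *Information and Inference* 13(2).
- Dinh, Pascanu, Bengio, and Bengio (2017). Sharp minima can generalize for deep nets. *ICML*.
- Gatmiry, Li, Chuang, Reddi, Ma, and Jegelka (2023). The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239.
- Hochreiter and Schmidhuber (1997). Flat minima. *Neural Computation* 9(1).
- Li, Wang, and Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Liaw, Mehrabian, Plan, and Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- Mu, Huang, Wright, and Goldfarb (2014). Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*.
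- Rauhut, Schneider, and Stojanac (2017). Low rank tensor recovery via iterative hard thresholding. *Linear Algebra and its Applications* 523.
- Razin, Maman, and Cohen (2022). Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. *ICML*.
- Recht, Fazel, and Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52(3).
- Sao, Miniskar, Valero-Lara, Teranishi, and Seal (2026a). Contraction-gauge preconditioning for quantized matrix multiplication. arXiv:2607.18745.
- Sao, Miniskar, Valero-Lara, Teranishi, and Seal (2026b). A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641.
- Wen, Li, and Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*.

## Appendix A: Gaussian Estimates

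We use two published results about an $a\times b$ standard Gaussian matrix $\Gamma$.

1. If $a\le b$, its singular values lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
2. Let $\mathcal K$ be a symmetric subset of the unit ball with Gaussian width $w(\mathcal K)$. With probability at least $1-2e^{-t^2}$, we have $\sup_{z\in\mathcal K}\big|\|\Gamma z\|-\sqrt a\|z\|\big|\le C(w(\mathcal K)+t)$ (Liaw et al., 2017).

Write $\|Z\|_m^2=\hat{\mathbb E}\langle A_i,Z\rangle^2$ and $\lambda_e^2=m/d^{N-j_e}$. The unit ball of $\|\cdot\|_e$ has width at most $Cd^{(N-j_e)/2}$. Taking $t=\sqrt d$, and using a chi-square bound for $X_\star$, we obtain with high probability
$$\big|\|Z\|_m-\|Z\|_F\big|\le C\|Z\|_e/\lambda_e\quad\text{for all }Z\text{ and }e,\qquad \tfrac12\le\|X_\star\|_m\le2.\tag{4}$$

**Lemma A.1 (Product concentration).** *Partition the legs into groups $0,1,\dots,q$. Let the space of group $0$ have dimension $n_0$, with $n_0=1$ if the group is empty. For $t\ge1$, fix an $n_t$-dimensional subspace $V_t$ of the space of group $t$ and an integer $1\le k_t\le n_t$. Put $\kappa=n_0\prod_tk_t$. If $m\kappa\ge C\sum_{t\ge1}k_tn_t$, then with high probability*
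$$\kappa/2\le\langle\hat C,\ I\otimes\Pi_1\otimes\cdots\otimes\Pi_q\rangle\le3\kappa/2$$
*for all rank-$k_t$ orthogonal projectors $\Pi_t$ with range in $V_t$. When $k_t=1$, we may replace $\Pi_t$ by any $G_t\succeq0$ with range in $V_t$, multiplying both bounds by $\operatorname{tr}G_t$.*

*Proof.* Write $\Pi_t=O_tO_t^\top$ for orthonormal frames $O_t$. The function
$$f(O_1,\dots,O_q)=\kappa^{-1/2}\big\langle\hat C,\ I\otimes\textstyle\bigotimes_tO_tO_t^\top\big\rangle^{1/2}$$
is a seminorm in each argument. At fixed frames, $m\kappa f^2$ is chi-square with $m\kappa$ degrees of freedom.

Each set of frames has an operator-norm $\delta$-net of size at most $(3/\delta)^{k_tn_t}$. A union bound gives $|f-1|\le\delta$ on the product of these nets, with probability at least $1-2e^{-cm\kappa}$.

By the SVD, every matrix of operator norm at most one is a convex combination of frames. Moving each argument to its net therefore changes $f$ by at most $q\delta\sup f$ in total. Hence $\sup f\le(1+\delta)/(1-q\delta)$ and $\inf f\ge1-\delta-q\delta\sup f$. Choose $\delta$ small. The last assertion follows by spectral decomposition. $\square$

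## Appendix B: Proofs

We repeatedly use $\operatorname{tr}G_B\operatorname{tr}G_{\bar B}\ge\|X^B\|_*^2$. Equality holds for the balanced SVD factorization.

### Proposition 3.1 (gauge reduction)

Given a factorization $FF'^\top$, restrict the inner index first to the row space of $F'$ and then to the row space of the restricted $F$. Both steps preserve the product and decrease both Gram matrices in the semidefinite order. The resulting factors have full column rank, so their inner dimension is the rank of the product. Apply this reduction to the given cut system.

Next take any network for $X$, for example one that stores $X$ at one node and identities elsewhere. Applying the same restrictions at each bond makes every width equal to the rank across that bond. Two rank factorizations of a matrix differ by a gauge (1). A gauge at $e$ changes only the two branch matrices of $e$, since every other cut leaves both endpoints of $e$ on one side. We can therefore match the reduced system at all edges. Padding the bonds with zeros preserves the Gram matrices.

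A scalar gauge on an edge $uv$ multiplies $S_u$ by $t$ and $S_v$ by $1/t$. Induction on the leaves shows that any positive multipliers with product one can be obtained. AM–GM gives the second claim. $\square$

### Proposition 3.2 (target benchmark)

Expression (2) is monotone in each Gram matrix. By Proposition 3.1, it suffices to consider rank factorizations, whose Gram matrices have fixed ranges of dimension at most $r$. On these systems, Lemma A.1 gives
$$J\asymp D\prod_e\operatorname{tr}G_B\operatorname{tr}G_{\bar B}.$$
The minimum of each factor is $\|X_\star\|_e^2\in[1,r]$. After normalizing $\operatorname{tr}G_B=\operatorname{tr}G_{\bar B}$, the sublevel sets of $J$ are compact. Thus $J_\star$ is attained, and scalar gauges attain $S_\star$. $\square$

### Theorem 4.1 (arbitrarily flat interpolants)

*Step 1: the linear conditions.* Choose an inclusion-minimal branch $B$ attaining $g_{\rm null}$. Let $v$ be its head and $b$ its number of nodes. Root $B$ at $v$, and let $B_u$ consist of $u$ and its descendants.

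For $u\ne v$, the set $B\setminus B_u$ contains a leg, so $n(B_u)+p_u\le g_{\rm null}$. By minimality, $B_u$ has at most two nodes. There are thus two cases:

- **Fork:** $v$ has at least two children.
- **Chain:** $B$ is a path $u_1,u_2,v$ with a leg at each node.

For $u\ne v$, choose a unit vector $\alpha_u$ on the legs of $B_u$. In a fork, take $\alpha_u=e_{1\cdots1}$. In a chain, take $\alpha_{u_1}=e_1$ and $\alpha_{u_2}=(e_{11}+e_{22})/\sqrt2$. Set
$$\Pi_u=\alpha_u\alpha_u^\top\ \ (u\ne v),\qquad \Pi_v=0,\qquad R_u=I_u\otimes\bigotimes_{u'\text{ child of }u}\Pi_{u'} .$$
For a square matrix $H$ on the legs of $B$, let $H^u$ be its partial trace onto the legs of $B_u$. Call $H$ *admissible* if
$$R_uH^u(I-\Pi_u)=0\qquad\text{for all }u\in B.\tag{5}$$

*Step 2: admissibility gives a null gauge.* Suppose every $H_i=A_i^BX^{B\top}$ is admissible. Note that $H_i^u=A_i^{B_u}X^{B_u\top}$.

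Let $G_{B_u}=\Pi_u+\varepsilon(I-\Pi_u)$ for $u\ne v$, and let $G_B=I$. At these cuts use the factors $G_{B_u}^{1/2}$ and $X^{B_u\top}G_{B_u}^{-1/2}$. Fix all other cuts. By (2),
$$S_u=\hat{\mathbb E}\operatorname{tr}\big[H_i^{u\top}\,(R_u+O(\varepsilon))\,H_i^u\,G_{B_u}^{-1}\big].$$
For $u\ne v$, condition (5) removes the term of order $1/\varepsilon$, so $S_u=O(1)$. At the head it gives $S_v=O(\varepsilon)$. The terms outside $B$ do not change. Thus $J\to0$, and Proposition 3.1 gives networks with $S\to0$. If $X=0$, the zero network suffices.

*Step 3: an admissible matrix of trace one.* In a fork, select two legs under different children of $v$, and fix all other indices at $1$. Take $H$ diagonal, with entries $1,1,-1$ at the index pairs $(2,1),(1,2),(2,2)$ and zero elsewhere. Then $H^u=\Pi_u$ for $u\ne v$, and $R_vH=0$.

In a chain, take $H=H'\otimes e_1e_1^\top$ with
$$H'=(e_{11}-e_{22})(e_{11}+e_{22})^\top+e_{21}e_{21}^\top .$$
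Here $H^{u_1}=e_1e_1^\top$, $R_{u_2}H'=\sqrt2\,e_{11}\alpha_{u_2}^\top$, and $\alpha_{u_2}^\top H'=0$. In both cases (5) holds and $\operatorname{tr}H=1$.

*Step 4: separating vectors.* Let $\mathcal M$ be the span of the identity and all matrices $(R_uY(I-\Pi_u))\otimes I$, where $u\in B$ and $Y$ is arbitrary. The inner products of $H$ with $\mathcal M$ determine its trace and whether it is admissible. Since $R_u$ has rank $d^{p_u}$, we have $\dim\mathcal M\le(b+1)d^{g_{\rm null}}$.

We construct a matrix $\Xi$ with at most $4b\,d^{p_v}$ columns such that $M\in\mathcal M$ and $M^\top\Xi=0$ imply $M=0$. Index coordinates by strings $s\in[d]^{n(B)}$, and choose distinct reals $\zeta_s$. A vector with at most $w$ nonzero entries vanishes if it is orthogonal to the Vandermonde vectors $(\zeta_s^k)_s$ for $0\le k<w$.

If $p_v=1$, every row of $M^\top$ has at most $2bd+1$ nonzero entries. That many Vandermonde vectors suffice.

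If $p_v=0$, then $B$ is a fork. Let $\Sigma$ be the set of strings whose sum is $0$ or $1$ modulo $d$. Fix a row of $M^\top$. The term from a node $u$ is supported on columns that can differ only at the leg of $u$. Each row therefore has at most $2b$ nonzero entries in $\Sigma$. We use $2b$ Vandermonde vectors supported on $\Sigma$, which force these columns of $M^\top$ to vanish.

Write $M^\top=O+z\,e_{1\cdots1}^\top$, where $O$ is a sum of operators that each act on the branch of one child of $v$. An off-diagonal entry $O(s',s)$ can be nonzero only if $s$ and $s'$ agree outside one such branch. It is unchanged if we alter, in both strings, a leg under a different child. Two values of that leg put $s$ in $\Sigma$, and at least one of them gives $s\ne1\cdots1$. Hence the entry is zero and $O$ is diagonal. Each row of $M^\top$ now has at most two nonzero entries, so two more Vandermonde vectors complete $\Xi$.

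*Step 5: fitting the labels.* Since $\langle M,H_i\rangle=\langle M^\top A_i^B,X^B\rangle$, we can prescribe the inner products of all $H_i$ with $\mathcal M$ whenever the map
$$(M_1,\dots,M_m)\in\mathcal M^m\ \longmapsto\ \sum_iM_i^\top A_i^B$$
is injective. For small $c$, we have $4bm\,d^{p_v}\le d^{N-n(B)}$. We can then take each $A_i^B$ to be $\Xi$ on its own block of columns and zero elsewhere. The map is injective at this choice. Some minor of the map is thus a nonzero polynomial in the measurements, so injectivity holds almost everywhere.

Prescribe for $H_i$ the inner products of $y_iH$, with $H$ from Step 3. Then $H_i$ is admissible and $\langle A_i,X\rangle=\operatorname{tr}H_i=y_i$. The solutions form an affine space of codimension $m\dim\mathcal M$. $\square$

### Theorem 5.1 (cost of memorization)

With high probability, the $m\times D$ measurement matrix has least singular value at least $\sqrt D/4$, and $\|y\|^2\le4m$. Hence $\|X_\circ\|_F^2\le Cm/D$.

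Root the tree at a centroid, so that each branch $B$ pointing away from the root has $n(B)=j_e$. Put $D_B=d^{j_e}$, and use the factors $D_B^{-1/2}I$ and $D_B^{1/2}X_\circ^{B\top}$. For $v=h(B)$, equation (2) gives
$$S_v=d^{p_v}\,\hat{\mathbb E}\|A_i^BX_\circ^{B\top}\|_F^2 .$$
Stacking the $A_i^B$ gives an $mD_B\times D/D_B$ Gaussian matrix, whose squared operator norm is at most $C(mD_B+D/D_B)$. Therefore
$$S_v\le Cd^{p_v}\,\frac{mD_B+D/D_B}{m}\,\|X_\circ\|_F^2\le Cd^{p_v}\Big(\frac{mD_B}{D}+\frac1{D_B}\Big).$$
At the root, $S_v=d^{p_v}\hat{\mathbb E}\|A_i\|_F^2/D\le2d^{p_v}$. Multiply these bounds and apply Proposition 3.1. $\square$

### Theorem 6.1 (interpolant dichotomy)

We work on (4) and on the finitely many events of Lemma A.1 invoked below. Let $X=X(W)$ and $\Delta=X-X_\star\ne0$.

*Step 1: regular nodes and tails.* If $\gamma\le2$, call every node *regular*.

If $\gamma>2$, then $j_{\max}\ge3$ and $N\ge6$. Call each maximal branch with at most two nodes a *tail*, and call all other nodes regular. The tails are disjoint, and each is attached to a regular node. A *tail edge* is an edge incident to a tail node.

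Every branch with a regular head $v$ satisfies $n(B)+p_v\ge\gamma$. For $\gamma\le2$ this holds for all branches, and for $\gamma>2$ it follows from $\gamma\le g_{\rm null}$. Thus $md^{p_v}\ge\theta d^{n(\bar B)}$, and Lemma A.1 gives
$$\frac12\le\frac{S_v}{d^{p_v}\prod_{B'\text{ facing }v}\operatorname{tr}G_{B'}}\le\frac32\tag{6}$$
for every regular $v$ and all nonzero positive semidefinite $G_{B'}$. Every non-tail edge also satisfies $\gamma\le j_e+1\le2j_e$, so it contributes $j_e-\gamma$ to $\varphi(\gamma)$.

Call an edge *long* if $j_e\ge\gamma$. Long edges exist, are not tail edges, and have $\lambda_e\ge\sqrt\theta$. Set
$$\eta=\min_{e\text{ long}}\|\Delta\|_e/\lambda_e>0 .$$
We have $\|\Delta\|_m=0$ and $\|X\|_m\ge1/2$. By (4),
$$\|\Delta\|_F\le C\eta,\qquad \|X\|_e^2\ge c\min\{1,\lambda_e^2\}\ge c\,d^{\,j_e-\gamma}\quad\text{if }j_e<\gamma.\tag{7}$$

*Step 2: lower bounds on tails.* Assume $\gamma>2$. Number the nodes of a tail starting from its leaf. Let $X^{(t)}=F_tF_t'^\top$ be the cut that separates its first $t$ nodes, and write $G_t=F_tF_t^\top$ and $G_t'=F_t'F_t'^\top$.

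Since $y_i=\langle A_i^{(1)}F_1',F_1\rangle$, Cauchy–Schwarz gives
$$S_1\operatorname{tr}G_1\ge1/4.\tag{8}$$
For a two-node tail, we claim that
$$S_1S_2\operatorname{tr}G_2\ge c\max\{d^{-1},d^{3-\gamma}\}.\tag{9}$$
By (7), $\operatorname{tr}G_2\operatorname{tr}G_2'\ge cd^{2-\gamma}$. If $\gamma\le3$, Lemma A.1 gives $S_2\ge\frac d2\operatorname{tr}G_1\operatorname{tr}G_2'$, and (9) follows from (8).

Now let $\gamma>3$. Let $\xi_a$ be orthonormal eigenvectors of $G_1$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. Define
$$h_i(a)=\xi_a^\top A_i^{(1)}X^{(1)\top}\xi_a,\qquad w_a=\big(\hat{\mathbb E}\,h_i(a)^2\big)^{1/2}.$$
Since $\sum_ah_i(a)=y_i$, we have $\sum_aw_a\ge1/2$. Also define
$$s_a=\hat{\mathbb E}\|\xi_a^\top A_i^{(1)}F_1'\|^2,\qquad t_a=\hat{\mathbb E}\|(\xi_a\otimes I)^\top A_i^{(2)}F_2'\|_F^2,\qquad \pi_a=\|(\xi_a\otimes I)^\top F_2\|_F^2 .$$
Then $\sum_as_a=S_1$, $\sum_a\mu_at_a=S_2$, and $\sum_a\pi_a=\operatorname{tr}G_2$. Cauchy–Schwarz across the two cuts gives $w_a^2\le s_a\mu_a$ and $w_a^2\le t_a\pi_a$. Hence $w_a^4\le s_a(\mu_at_a)\pi_a$, and Hölder's inequality gives
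$$\Big(\sum_aw_a^{4/3}\Big)^3\le S_1S_2\operatorname{tr}G_2 .$$
Put $k=\min\{d,\lceil d^{\gamma-3}\rceil\}$. If $\sum_{a\le k}w_a\ge1/4$, the left side is at least $4^{-4}/k$, which proves (9).

Otherwise $\sum_{a>k}w_a\ge1/4$. Then $k<d$, so $\gamma<4$, and Cauchy–Schwarz gives $S_1\sum_{a>k}\mu_a\ge1/16$. Because $mkd\ge\theta d^{N-2}$, Lemma A.1 shows that
$$\langle\hat C,\Pi\otimes I\otimes G_2'\rangle\ge\tfrac12kd\operatorname{tr}G_2'$$
for every rank-$k$ projector $\Pi$ on the first leg.

Split the eigenvectors into consecutive blocks of size $k$. In each full block, $k$ times the least eigenvalue is at least the sum of the eigenvalues in the next block. Summing over full blocks gives $S_2\ge\frac d2\big(\sum_{a>k}\mu_a\big)\operatorname{tr}G_2'$. Hence $S_1S_2\operatorname{tr}G_2\ge cd^{3-\gamma}$, which proves (9).

*Step 3: interpolants near the target.* We show that $J(W)>J_\star$ if $\eta\le\eta_0$, for a constant $\eta_0$ independent of $\theta$.

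Replace the factorizations of $X$ by factorizations of $X_\star$, one edge at a time. Within a two-node tail, replace the attaching edge before the leaf edge. Equation (2) defines $J$ at every intermediate stage.

A replacement at $e$ changes only the terms at its two endpoints. Their product has the form $\langle\Phi,G_B\rangle\langle\Psi,G_{\bar B}\rangle$, where $\Phi,\Psi\succeq0$ depend on the other current Gram matrices. Set
$$T=\Phi^{1/2}X_\star^B\Psi^{1/2},\qquad E=\Phi^{1/2}\Delta^B\Psi^{1/2},\qquad \rho_e=\|T+E\|_*/\|T\|_* .$$
Before the replacement, the product is at least $\|T+E\|_*^2$. We verify below that $\Phi$ and $\Psi$ are positive definite on the column and row spaces of $X_\star^B$, respectively. Pulling back the balanced SVD of $T$ to those spaces gives a replacement with product $\|T\|_*^2$. The final system is a cut system for $X_\star$, so
$$J(W)\ge J_\star\prod_e\rho_e^2.\tag{10}$$
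Rescaling $\Phi$ or $\Psi$ does not change $\rho_e$.

Consider first a non-tail edge. By (6), we may assume that the spectra of $\Phi$ and $\Psi$ lie in $[1/2,3/2]$. Then $1/2\le\|T\|_*\le2\sqrt r$. Following Recht et al. (2010), write $E=E_0+E_1$, where $E_1$ is obtained by projecting out the column and row spaces of $T$. We have $\|T+E_1\|_*=\|T\|_*+\|E_1\|_*$ and $\|E_0\|_*\le\sqrt{2r}\|E\|_F$. Thus
$$\|T+E\|_*\ge\|T\|_*+\|E\|_*-3\sqrt r\|E\|_F .$$
Together with (7), this yields
$$\rho_e\ge1+c\|\Delta\|_e-C\eta.\tag{11}$$

Consider next a tail edge, with $B$ on the tail side. Lemma A.1 gives (6) at each tail node whenever the Gram matrix of its large facing branch has range in the column space of the corresponding unfolding of $X_\star$. Indeed, the required condition is only $md\ge C(d+r)$. This has two consequences.

- We may assume that the spectrum of $\Phi$ lies in $[1/2,3/2]$. The endpoint outside $B$ is either regular or a tail node whose attaching edge has already been replaced.
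- We may write $\Psi=\hat{\mathbb E}\,A_i^{B\top}RA_i^B$ with $R\succeq0$ and $\operatorname{tr}R=1$. Its quadratic form lies in $[1/2,3/2]$ on unit vectors in the row space of $X_\star^B$.

In particular, $\|T\|_*\ge1/2$. Diagonalizing $R$ gives
$$\|\Delta^B\Psi^{1/2}\|_{\rm op}\le\max_{\|z\|=\|z'\|=1}\|z'z^\top\Delta^B\|_m .$$
The contraction $z'z^\top$ acts on legs that lie on one side of every long edge. It therefore increases neither the Frobenius norm nor the nuclear norm across such an edge. Apply (4) at the edge attaining $\eta$, together with (7). This gives $\|E\|_{\rm op}\le C\eta$. Testing against the rank-at-most-$r$ polar factor of $T$ gives $\|T+E\|_*\ge\|T\|_*-r\|E\|_{\rm op}$. Hence $\rho_e\ge1-C\eta$.

Every edge thus has $\rho_e\ge1-C\eta$. By (11), a long edge has $\rho_e\ge1+(c\sqrt\theta-C)\eta$. For a suitable constant $C_1$ and $\eta\le\eta_0:=1/(2C_1)$,
$$\prod_e\rho_e\ge(1-C_1\eta)\big(1+(c\sqrt\theta-C)\eta\big).$$
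The right side exceeds one once $c\sqrt\theta-C>2C_1$. By (10), $J(W)>J_\star$.

*Step 4: interpolants far from the target.* Suppose $\eta>\eta_0$. For large $\theta$, every long edge satisfies
$$\|X\|_e\ge\eta_0\lambda_e-\sqrt r\ge\eta_0\lambda_e/2 ,$$
so $\|X\|_e^2\ge c\,\theta d^{\,j_e-\gamma}$.

Apply (6) at all regular nodes and group the traces by edge. Each regular node contributes $cd^{p_v}$. Each non-tail edge contributes at least $\|X\|_e^2$, which is bounded by the preceding estimate or by (7). By (8) and (9), tails with one and two nodes contribute, respectively, at least
$$c\,d\cdot d^{-1}\qquad\text{and}\qquad c\,d^2\cdot d^{-1}\cdot d^{\max\{-2,\,2-\gamma\}}.$$
Every leg thus contributes a factor $d$, and every edge contributes $d^{\max\{-j_e,\,j_e-\gamma\}}$. At least one edge also contributes $\theta$. Hence $J(W)\ge c\,\theta Dd^{\varphi(\gamma)}$. $\square$

### Theorem 3.3 (sample complexity)

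For the first statement, apply Theorem 6.1 with $\gamma=g$. Since $\varphi(g)\ge0$ and $J_\star\le CD$, both alternatives imply $J(W)>J_\star$ when $\theta$ is large. By Proposition 3.1, every wrong interpolant has $S(W)>S_\star$. Proposition 3.2 shows that $S_\star$ is attained.

For the second statement, suppose first that $g=g_{\rm null}$. The affine space in Theorem 4.1 is unbounded and $S_\star>0$, which gives the claim.

Now suppose $g=g_{\rm mem}$, and write $m=\theta d^{N-g}$ with $\theta\le1$. Each factor in (3) is at most $2d^{\max\{-j_e,\,j_e-g\}}$. At an edge with $j_e=j_{\max}\ge g$, the factor is at most $(\theta+1/d)d^{\,j_e-g}$. Since $\varphi(g)=0$, some network for $X_\circ$ has
$$J\le C(\theta+1/d)J_\star .$$
For small $\theta$ and large $d$, scalar gauges give $S\le S_\star/2$. Finally, $\|X_\circ\|_F^2\le C/d$, so $\|X_\circ-X_\star\|_F\ge1/2$. $\square$

### Corollary 6.2 (flat interpolants near zero)

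For the first statement, define $\gamma$ by $m=Cd^{N-\gamma}$, with $C$ from Theorem 6.1. Then $g_{\rm mem}\le\gamma\le\min\{g_{\rm null},j_{\max}\}$, so $\varphi(\gamma)\le0$. That theorem and Proposition 3.2 give $J\ge cDd^{\varphi(\gamma)}$ for every interpolant. Bound (3) matches this up to a constant.

For the second statement, $g<2\le g_{\rm null}$ implies that $g=g_{\rm mem}$ is the mean of the $j_e$. Since $m\ge Cd^{N-2}$, estimate (6) holds at all nodes, and the second term dominates each factor in (3). An interpolant within a factor two of the infimum therefore satisfies
$$cD\|X\|_F^{2|\mathcal E|}\le cD\prod_e\|X\|_e^2\le J(W)\le CD\,(m/d^{N-g})^{|\mathcal E|}.\qquad\square$$

### Proposition 7.1 (CP consistency)

By Lemma A.1, the sharpness lies between $1/2$ and $3/2$ times
$$d\sum_k\sum_{a=1}^N\prod_{t\ne a}\|u_{kt}\|^2 .$$
Put $\sigma_k=\prod_t\|u_{kt}\|$ and $q=2-2/N$. By AM–GM, the displayed quantity is at least $dN\sum_k\sigma_k^q$, with equality for balanced factors.

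Split each target term of norm $\tau_l$ into $\lceil K\tau_l/(2\tau)\rceil$ equal pieces. This uses at most $K/2+r\le K$ components, each of norm at most $2\tau/K$. Comparing with this representation shows that a flattest interpolant has $\sum_k\sigma_k^q\le6\tau^qK^{1-q}$. Hölder's inequality gives $\sum_k\sigma_k\le6\tau$.

Hence $(X-X_\star)/(7\tau)$ lies in the convex hull of the unit rank-one tensors. A net argument on the $N$ spheres bounds the Gaussian width of this set by $C\sqrt d$. Since $\|X-X_\star\|_m=0$, the deviation inequality of Appendix A gives $\|X-X_\star\|_F\le C\tau\sqrt{d/m}$. $\square$
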